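# A Short Convergence Proof for the Derivative-Free Symmetric Rank-One Method for Continuous Monotone Equations with Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Awwal et al. introduced a derivative-free projection method, DFSR1, for monotone equations on a closed convex subset of $\mathbb{R}^n$. They proved that its iterates converge when the function is Lipschitz continuous and a solution exists. We give a short, self-contained proof of this theorem with Lipschitz continuity weakened to continuity: every iteration is well defined, and every infinite run converges to a solution. Monotonicity alone bounds the search direction in terms of the residual. One continuity observation handles the line search, and one convergent subsequence identifies the limit. No rejected trial step has to be analyzed.

**Keywords:** monotone equations; projection method; symmetric rank-one update; backtracking; global convergence

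**MSC:** 65H10; 90C30; 90C56

## 1. Preliminaries and Motivation

Let $A\subseteq\mathbb{R}^n$ be nonempty, closed and convex, and write $\|\cdot\|$ for the Euclidean norm. A function $V:\mathbb{R}^n\to\mathbb{R}^n$ is *monotone* when

$$(V(x)-V(z))^T(x-z)\ge 0\qquad\text{for all }x,z\in\mathbb{R}^n. \tag{1}$$

Given such a function, we consider the problem

$$V(x)=0,\qquad x\in A. \tag{2}$$

Solodov and Svaiter [1] solved monotone equations by projecting each iterate onto a hyperplane that separates it from the solutions. Wang, Wang and Xu [2] extended this approach to convex constraints. Many search directions have since been combined with it, and general frameworks were given by Gonçalves and Menezes [3] and by Ou and Li [4].

The DFSR1 method of Awwal et al. [5] takes its direction from a modified symmetric rank-one update. Their main result [5, Theorem 1] establishes convergence when $V$ is monotone and Lipschitz continuous and (2) is solvable. The Lipschitz constant enters both their upper bound on the direction and their lower bound on the step size.

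For related methods, the line search can be analyzed under continuity alone. The shortest such arguments known to us appear, for example, in Jin, Wang and Deng [6, Lemma 4.2 and Theorem 4.1] and in Hamiss, Alshahrani and Syed [7, Lemma 9 and Theorem 1]. They suppose that the residuals stay away from zero, deduce that the step sizes vanish, and obtain a contradiction from the last rejected trial step.

We instead use one fixed trial step that passes the test throughout a neighborhood. Local uniformity of this kind is a classical idea in the study of Armijo-type methods; see Polak [8]. The contributions of this note are as follows.

1. The DFSR1 direction is bounded in terms of the residual using monotonicity alone.
2. One observation replaces both the proof that backtracking terminates and the analysis of rejected steps.
3. The theorem of [5] follows, for all admissible parameters, with continuity in place of Lipschitz continuity.

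Section 2 contains the method and the complete proof. Section 3 compares the proof with earlier ones, and Section 4 concludes.

## 2. The DFSR1 Method and Its Convergence

The following hypothesis is in force throughout.

**Assumption 1.** *The function $V$ is continuous and monotone on $\mathbb{R}^n$, and $S=\{z\in A:V(z)=0\}$ is nonempty.*

Fix parameters $c,t,\sigma,\kappa>0$, $\rho\in(0,1)$, $\ell\in(0,2)$ and $q\ge1$, and write $V_k=V(x_k)$. The first direction is $p_0=-V_0$. For $k\ge1$, omitting the index on auxiliary quantities, put

$$s=x_k-x_{k-1},\qquad y=V_k-V_{k-1}+ts,\qquad u=s-y,\qquad D=\max\{y^Ts,\|y\|^2\},$$

$$\lambda=\frac{\|s\|^2}{y^Ts},\qquad \mu=c-\frac{(u^TV_k)^2}{D\|V_k\|^2},\qquad \theta=\max\{\mu,\lambda\}.$$

The direction of [5] is

$$p_k=-\theta V_k-\frac{u^TV_k}{D}\,u. \tag{3}$$

The line search tries the steps in $T=\{\kappa,\kappa\rho,\kappa\rho^2,\dots\}$ and tests the sign of

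$$G(x,p,\tau)=-V(x+\tau p)^Tp-\sigma\tau\|V(x+\tau p)\|^{1/q}\|p\|^2.$$

**Definition 1.** *The projection $P_A(x)$ is the point of $A$ nearest to $x$.*

We use only its standard property

$$\|P_A(x)-z\|\le\|x-z\|\qquad(x\in\mathbb{R}^n,\ z\in A). \tag{4}$$

**Algorithm 1 (DFSR1 [5]).** Choose $x_0\in A$. For $k=0,1,2,\dots$, perform the following steps.

- **Step 1.** If $V_k=0$, stop.
- **Step 2.** Compute $p_k$ as above.
- **Step 3.** Let $\tau_k$ be the largest $\tau\in T$ with $G(x_k,p_k,\tau)\ge0$, and put $h_k=x_k+\tau_kp_k$.
- **Step 4.** If $V(h_k)=0$, stop. Otherwise put

$$e_k=\frac{V(h_k)}{\|V(h_k)\|},\qquad d_k=e_k^T(x_k-h_k),\qquad x_{k+1}=P_A(x_k-\ell d_ke_k).$$

**Remark 1.** A positive stopping tolerance in Step 1, which [5] allows, only truncates the same sequence.

The first inequality below is the descent estimate of [5]. The second replaces their Lipschitz-dependent bound.

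**Lemma 1.** *Suppose that $V_k\ne0$ and, if $k\ge1$, that $x_k\ne x_{k-1}$. Then $p_k$ is well defined and, with $a=\min\{1,c\}$ and $b=1+c+2/t$,*

$$-V_k^Tp_k\ge a\|V_k\|^2,\qquad \|p_k\|\le b\|V_k\|. \tag{5}$$

**Proof.** This is clear for $k=0$. For $k\ge1$, (1) gives $y^Ts\ge t\|s\|^2>0$. Hence all denominators are positive, $0<\theta\le c+1/t$, and

$$\|u\|^2\le\|s\|^2+\|y\|^2\le(1/t+1)D.$$

By (3), $\|p_k\|\le(\theta+\|u\|^2/D)\|V_k\|\le b\|V_k\|$. Since $\theta\ge\mu$,

$$-V_k^Tp_k\ge\mu\|V_k\|^2+(u^TV_k)^2/D=c\|V_k\|^2.\qquad\square$$

**Lemma 2.** *If $V(x)^Tp<0$, there is a $\tau\in T$ such that $G(\cdot,\cdot,\tau)>0$ on a neighborhood of $(x,p)$.*

**Proof.** The function $G$ is continuous, $G(x,p,0)=-V(x)^Tp>0$, and $T$ contains arbitrarily small steps. $\square$

The next lemma is the separation estimate of Solodov and Svaiter [1], in the relaxed form used in [5].

**Lemma 3.** *Suppose that $p_k\ne0$ and that Step 4 produces $x_{k+1}$. Then*

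$$\sigma\|\tau_kp_k\|^2\le d_k\|V(h_k)\|^{1-1/q}, \tag{6}$$

$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\ell(2-\ell)d_k^2\qquad\text{for all }z\in S. \tag{7}$$

*In particular, $d_k>0$ and $x_{k+1}\ne x_k$.*

**Proof.** Multiplying $G(x_k,p_k,\tau_k)\ge0$ by $\tau_k/\|V(h_k)\|^{1/q}$ gives (6), so $d_k>0$. For $z\in S$, (1) gives $e_k^T(h_k-z)\ge0$, that is, $e_k^T(x_k-z)\ge d_k$. By (4),

$$\|x_{k+1}-z\|^2\le\|x_k-z-\ell d_ke_k\|^2\le\|x_k-z\|^2-2\ell d_k^2+\ell^2d_k^2.\qquad\square$$

**Theorem 1.** *Under Assumption 1, Algorithm 1 is well defined. Either it stops at a zero of $V$ after finitely many iterations, or the sequence $\{x_k\}$ converges to a point $\widehat x\in A$ with $V(\widehat x)=0$.*

**Proof.** The iterations are well defined by induction. Lemma 1 supplies a direction with $V_k^Tp_k<0$, Lemma 2 supplies a step, and Lemma 3 gives the condition $x_{k+1}\ne x_k$ needed for the next iteration.

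Suppose the algorithm never stops. By (7), $\{x_k\}$ is bounded and $d_k\to0$. By (5) and continuity, $\{p_k\}$ is bounded. Since $0<\tau_k\le\kappa$, some subsequence of $(x_k,p_k,\tau_k)$ has a limit $(\widehat x,\widehat p,\widehat\tau)$, and $\widehat x\in A$ because $A$ is closed. Along this subsequence $V(h_k)\to V(\widehat x+\widehat\tau\widehat p)$, so (5) and (6) yield

$$a\|V(\widehat x)\|^2\le-V(\widehat x)^T\widehat p,\qquad \widehat\tau\,\widehat p=0. \tag{8}$$

If $V(\widehat x)^T\widehat p<0$, then $\widehat p\ne0$, and Lemma 2 gives one $\tau\in T$ that passes the test at all sufficiently late terms of the subsequence. Step 3 takes the largest step that passes, so $\widehat\tau\ge\tau>0$, contrary to $\widehat\tau\,\widehat p=0$. Thus $V(\widehat x)^T\widehat p\ge0$, and (8) gives $\widehat x\in S$.

By (7) with $z=\widehat x$, the distances $\|x_k-\widehat x\|$ decrease. They tend to zero along a subsequence, so $x_k\to\widehat x$. $\square$

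**Remark 2.** Lipschitz functions are continuous, so Theorem 1 contains [5, Theorem 1]. Although the statement there names a solution $\widehat x$ in advance, its proof chooses $\widehat x$ as a cluster point, as we do. This reading is necessary when (2) has several solutions. Theorem 1 also covers functions that are not even locally Lipschitz, such as $V(x)=\operatorname{sign}(x)\sqrt{|x|}$ on $A=\mathbb{R}$.

**Remark 3.** A stop in Step 1 gives a point of $S$, but a stop in Step 4 may give a zero outside $A$. For example, $V(x)=2\max\{x,0\}$, $A=[0,\infty)$ and $x_0=\kappa=1$ give $h_0=-1$. This is a feature of the algorithm in [5], whose convergence theorem concerns infinite runs. Requiring $G>0$ in Step 3 removes this exit, because $V(h_k)=0$ forces $G(x_k,p_k,\tau_k)=0$. All the proofs above apply unchanged to that variant.

## 3. Comparison with Earlier Proofs

The table compares our proof with the original one and with the continuity-based argument of [6]. The latter concerns a general direction and a different weight in the line search. We disregard the parts of it that deal with acceleration.

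| Task | Awwal et al. [5] | Jin, Wang and Deng [6] | This note |
|---|---|---|---|
| Bound the direction | Lipschitz estimates and two cases for $\theta$ | A hypothesis, checked separately for each direction | $\lVert u\rVert^2\le(1+1/t)D$ |
| Show that backtracking ends | Cited from other work | A separate consequence of descent | Lemma 2 |
| Control $V(h_k)$ | Uniform bound | Uniform bound | Part of the limit (8) |
| Bound $\lVert V_k\rVert$ and $\lVert p_k\rVert$ below, for a contradiction | Needed | Needed | Not needed |
| Exclude vanishing steps | Lipschitz estimate at the rejected step $\tau_k/\rho$ | Limit at the rejected step $\tau_k/\rho$ | Lemma 2 again |
| Find a cluster point in $S$ | After proving $\liminf\lVert V_k\rVert=0$ | Second subsequence, after proving $\liminf\lVert V_k\rVert=0$ | The point already chosen |

All three proofs share the descent inequality, the separation estimate (7) and the final monotone-distance argument, and we claim no novelty for these. The simplification lies in the direction bound and in the removal of the intermediate steps listed in the table. The only outside facts used in Section 2 are (4) and elementary compactness in $\mathbb{R}^n$.

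## 4. Conclusions

For a continuous monotone function with a zero in $A$, every infinite run of DFSR1 converges to such a zero. The rank-one formula enters the proof only through the two inequalities (5). The same argument therefore applies to any choice of directions satisfying them with fixed positive constants.
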